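\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PK}{\mathsf{P}_K}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Collective domains and the Griffiths singularity of the Gaussian
Edwards-Anderson spin glass at high temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paramagnetic phase of a finite-dimensional spin glass contains rare domains
of strongly correlated spins. These domains have long been expected to make the
quenched free energy non-analytic in the magnetic field. The classical argument
of Griffiths needs the Lee-Yang theorem, which fails for frustrated couplings.
In this paper the singularity is proved for the Edwards-Anderson model with
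Gaussian couplings, in every dimension $d\geq 2$ and at all sufficiently high
temperatures. The free energy is infinitely differentiable, but its zero-field
derivatives of large even order $k$ alternate in sign and have absolute values
between $c^k(k!)^2$ and $C^k(k!)^2$. The same holds at high temperatures for
symmetric couplings with tails $\exp[-(c_0+o(1))x^\alpha]$, and at sufficiently
low temperatures for the $\pm J$ model with a sufficiently small concentration
of bonds. The proof separates the collective domains from their paramagnetic
background. It then shows that the partition function zeros which frustration
moves off the imaginary axis are too far from the origin to cancel the
singularity. The undiluted $\pm J$ model is not covered.
\end{abstract}

\section{Introduction}

The Edwards-Anderson (EA) model \cite{EA} is the standard description of a spin
glass with short-range interactions. At high temperatures it has no long-range
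order, yet its paramagnetic phase is not featureless. An infinite sample
contains arbitrarily large patches in which the couplings happen to be strong
and unfrustrated, and such a patch responds to a weak field like one giant spin.

These patches are visible in message-passing calculations. Zhou and Wang
\cite{ZW} applied region graph belief-propagation to the square-lattice $\pm J$
model. They found that the paramagnetic fixed point loses its stability at a
positive temperature, where no spin glass transition is expected. They traced
the instability to localized \emph{collective domains} in a paramagnetic
background, and proposed to treat the domains and the background at different
resolutions (see also \cite{LC}). Their observation raises a question about the
model itself. Do the collective domains, with all the frustration among them,
produce a singularity in the exact equilibrium free energy?

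For dilute ferromagnets this question was answered by Griffiths
\cite{Griffiths}. A rigid domain of magnetization $a$ contributes
$\ln\cosh(ah)$, which is singular at $h=\pm\mathrm{i}\pi/(2a)$. Such domains
occur with probability about $e^{-ta}$, and their sum is not analytic at $h=0$
\cite{Harris,BH}. Randeria, Sethna and Palmer \cite{RSP} argued that spin
glasses have a Griffiths phase too, and lower bounds on the dynamical
autocorrelation were proved in \cite{DRS}. For the equilibrium singularity,
Matsuda, Nishimori and Hukushima \cite{MNH} gave numerical evidence. The rigorous
equilibrium results go in the opposite direction. Following Fr\"ohlich and
Imbrie \cite{FI}, von Dreifus, Klein and Perez \cite{DKP} proved infinite
differentiability at high temperatures for unbounded couplings. Gielis and Maes
\cite{GM} bounded the semi-invariants of order $k$ by $C^k(k!)^2$. We are not
aware of an earlier proof that the free energy of a spin glass on $\mathbb{Z}^d$
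is non-analytic in the field within its paramagnetic phase.

The obstacle is cancellation. In a ferromagnet all zeros of the partition
function are imaginary \cite{LY}, so all of them contribute to a given Taylor
coefficient with the same sign. In a spin glass the zeros spread over the
complex plane \cite{MNH}. It is then not enough to show that they approach the
origin: a rotationally symmetric cloud of zeros, for example, contributes
nothing to any Taylor coefficient. One has to control every frustrated
arrangement of domains.

In the present work we do this for the Gaussian EA model in every dimension
$d\geq 2$, at all sufficiently high temperatures. We obtain the sign of the high
derivatives and a lower bound of the same order as the upper bound of
\cite{GM}. The proof has three steps. First, the background is factored out of
the partition function, leaving an effective magnetization with some range
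$[-A,A]$. Second, every non-imaginary zero is shown to have modulus at least
$3/A$, while a rigid domain has a zero at $\pi/(2A)$. Third, we show that at high
temperatures a rigid domain can be produced at nearly the same probability cost
as \emph{any} arrangement with the same range. The gap between $3$ and $\pi/2$
then makes the imaginary zeros dominant.

The next section defines the model, states the results and summarizes the
percolation representation. Section~\ref{sec:fact} carries out the first two
steps and derives a criterion for the singularity. The criterion is verified
for Gaussian and related couplings in Sec.~\ref{sec:gauss}, and for the diluted
$\pm J$ model in Sec.~\ref{sec:dilute}. Section~\ref{sec:conclude} lists the
questions left open. Three auxiliary lemmas are proved in the two appendices.

\section{The Model and the Main Results}
\label{sec:model}

Consider spins $\sigma_i=\pm1$ on the periodic lattice
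$(\mathbb{Z}/R\mathbb{Z})^d$, with $d\geq2$ and $N=R^d$ sites. Distances are
measured in the maximum norm. The couplings $J_e$ on the nearest-neighbor edges
$e=(i,j)$ are independent copies of a symmetric random variable $J$ with
$\E|J|<\infty$. The symbols $\Prob$ and $\E$ refer to this disorder. At inverse
temperature $\beta$ we write $K_e=\beta J_e$, and $h$ denotes $\beta$ times the
uniform external field. The partition function is
\begin{equation}
Z(h)=\sum_{\sigma}\exp\Bigl[\sum_{e=(i,j)}K_e\sigma_i\sigma_j+hM\Bigr],
\qquad M=\sum_i\sigma_i .
\end{equation}
It is standard that $f_R(h)=N^{-1}\E\ln Z(h)$ converges for real $h$ as
$R\to\infty$. The limit $f(h)$ is $-\beta$ times the quenched free energy
density. Its derivatives $\chi_k=f^{(k)}(0)$ are the linear and nonlinear
susceptibilities. Since $f$ is even, only even $k$ are of interest.

\subsection{Statement of the results}

\begin{theorem}\label{thm:main}
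Let $d\geq2$, and let $J$ be symmetric with
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}x^{-\alpha}\ln\Prob(|J|>x)=-c_0
\end{equation}
for some $\alpha,c_0\in(0,\infty)$. There is $\beta_0>0$ such that, for every
$\beta\in(0,\beta_0)$, the function $f$ is infinitely differentiable on
$\mathbb{R}$, and there are constants $0<c<C<\infty$ with
\begin{equation}\label{eq:main}
c^k\,(k!)^2\;\leq\;(-1)^{k/2-1}\chi_k\;\leq\;C^k\,(k!)^2
\qquad\text{for all sufficiently large even }k .
\end{equation}
In particular, $f$ is not analytic at $h=0$, and its Taylor series there has
zero radius of convergence. As $\beta\to0$, both $c$ and $C$ can be taken of the
form $(1+o(1))\,\Gamma\beta^\alpha/c_0$, where $\Gamma\in(0,\infty)$ depends only
on $d$ and $\alpha$.
\end{theorem}

The standard Gaussian distribution has $\alpha=2$ and $c_0=1/2$. The method also
applies to some bounded couplings.

\begin{theorem}\label{thm:dilute}
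Let $d\geq2$. Let $J=\pm1$ with probability $p/2$ each, and $J=0$ otherwise.
There are $p_0>0$ and $\beta_1<\infty$ such that, for $0<p\leq p_0$ and
$\beta\geq\beta_1$, the function $f$ is infinitely differentiable and
\eqref{eq:main} holds with some $0<c<C<\infty$.
\end{theorem}

\subsection{A brief summary of the percolation representation}

We often \emph{pin} the spins of a set $P$ to values $\tau$. The resulting Gibbs
measure and its average are denoted by $\mu^\tau$ and
$\langle\cdot\rangle^\tau$. They are taken at $h=0$ unless stated otherwise.

Put $p_e=1-e^{-2|K_e|}$. Given the spins, open each edge with
$K_e\sigma_i\sigma_j>0$ independently with probability $p_e$, and close all other
edges. This defines the Edwards-Sokal bond variables $\omega_e$ \cite{ES}. A
closed edge contributes a spin-independent factor to the joint weight. Given any
other bond variables, the probability that $\omega_e=1$ is at most $p_e$.

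Let $\PK$ be independent bond percolation with the probabilities $p_e$. After
averaging over the disorder it has density $\bar p=\E p_e$. We assume throughout
that
\begin{equation}\label{eq:ht}
2d\,\bar p\leq e^{-2}.
\end{equation}
This holds for small $\beta$ in Theorem~\ref{thm:main} and for small $p$ in
Theorem~\ref{thm:dilute}. By counting paths, the averaged probability that a
given site is joined to a site at distance $r$ is at most $e^{-2r}$.

The following form of disagreement percolation is known \cite{vdBM,Newman}. We
include a proof in Appendix~\ref{app:perc}.

\begin{lemma}\label{lem:couple}
On any finite graph and in any real field, let $\tau,\tau'$ be pinnings of $P$
which agree outside $F\subseteq P$. One can couple $\sigma\sim\mu^\tau$,
$\sigma'\sim\mu^{\tau'}$ and a percolation configuration with law $\PK$ so that
the following holds. An unpinned site $i$ has $\sigma_i\neq\sigma_i'$ only if
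there is an open path from $F$ to $i$ whose sites, except the first, are
unpinned.
\end{lemma}

For couplings $K\geq0$, let $m_i(K,P)$ be the magnetization at $i$ when $P$ is
pinned to $+1$. It equals the probability that $i$ is joined to $P$ by
$\omega$-open edges. We use the following consequences of the Griffiths-Ginibre
inequalities \cite{Ginibre,FV}. The magnetization $m_i(K,P)$ increases with $K$
and with $P$. In such a ferromagnet,
$\langle\sigma_i\sigma_j\rangle\geq\tanh K_{ij}$. For couplings of arbitrary
signs and any pinning $\tau$ of $P$,
\begin{equation}\label{eq:ginibre}
|\langle\sigma_i\rangle^\tau|\leq m_i(|K|,P).
\end{equation}

\section{Factorization of the Partition Function}
\label{sec:fact}

From now on $k$ is a large even integer. We use the lengths
\begin{equation}
b=\lceil(\ln k)^2\rceil,\qquad \ell=\lceil k^{1/(20d)}\rceil,
\end{equation}
and take $R$ to be a multiple of $\ell$ in $[k^3,2k^3]$. The symbols $o(\cdot)$
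and $O(\cdot)$ refer to $k\to\infty$ with the model fixed, and are uniform over
the samples considered. Note that $e^{-b}$ is smaller than every power of $1/k$.
Let $\kappa_k$ be the $k$-th derivative of $\ln Z(h)$ at $h=0$.

\begin{lemma}\label{lem:finite}
Under \eqref{eq:ht}, $f$ is infinitely differentiable, and
$\chi_k=N^{-1}\E\kappa_k+o(1)$. Moreover $|\kappa_k|\leq k^kN^k$ for every
sample.
\end{lemma}

The smoothness assertion is known \cite{DKP}. The lemma is proved in
Appendix~\ref{app:perc}.

\subsection{Separating the domains from the background}

Call a site \emph{collective} if its $\PK$-probability of being joined to a site
at distance $b$ exceeds $e^{-b}$. Let $D$ be the set of collective sites. By
Markov's inequality each site is collective with probability at most $e^{-b}$.
These events are independent for sites at mutual distances larger than $2b$.
Define
\[
\G=\bigl\{|D|\leq(4b+1)^dk\bigr\}.
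\]
If $\G$ fails, one can select $k$ collective sites at mutual distances larger
than $2b$. Therefore
\begin{equation}\label{eq:G}
\Prob(\G^c)\leq N^ke^{-bk}\leq e^{-bk/2}.
\end{equation}

We now cut the domains into small regions. For $s\in\{0,\ldots,\ell-1\}$,
consider the grid of sites having some coordinate congruent to $s$ modulo
$\ell$. Choose the grid that contains the fewest collective sites, and let $S$
be the set of collective sites on it. Then $|S|\leq d|D|/\ell$, so
\begin{equation}\label{eq:S}
b\,|S|=o(k)\qquad\text{on }\G .
\end{equation}

Call a set $P$ \emph{screening} if, for every site $x$, the following event has
$\PK$-probability at most $\vartheta=(2\ell+1)^de^{-b}$: there is an open path
from $x$ to distance $3\ell$ whose sites other than $x$ avoid $P$. A superset of
a screening set is screening.

The set $S$ is screening. Indeed, such a path visits a grid site $y\neq x$
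within distance $\ell$ of $x$. Since $y\notin S$, the site $y$ is not
collective, and the rest of the path joins it to distance at least $2\ell\geq b$.

\subsection{The effective partition function}

For a pinning $\tau$ of $P$, define the effective magnetization
$X(\tau)=\langle M\rangle^\tau$. It is odd in $\tau$, so $X(\sigma_P)$ has a
symmetric distribution under the zero-field Gibbs measure $\mu$. Put
\[
w=(6\ell+1)^d,\qquad h_0=\frac{1}{200w^2},
\]
so that $1/h_0=O(k^{1/10})$.

\begin{lemma}\label{lem:factor}
Let $k$ be large, and let $P$ be screening with $|P|\leq k$. There are analytic
functions $\Omega$ and $r_\tau$ on $|h|<h_0$, vanishing at $0$, such that
\begin{equation}\label{eq:factor}
\frac{Z(h)}{Z(0)}=e^{\Omega(h)}\Phi(h),\qquad
\Phi(h)=\sum_\tau\mu(\sigma_P=\tau)\,e^{hX(\tau)+r_\tau(h)} .
\end{equation}
They satisfy $|\Omega|\leq2N$, and $r_\tau(h)=O(k^{-3/10})$ uniformly in $\tau$
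and $|h|\leq k^{-3/4}$.
\end{lemma}

The proof is in Appendix~\ref{app:zero}. The background factor $e^\Omega$ has no
zeros, so $Z$ and $\Phi$ have the same zeros near the origin. Because $Z$ is
even and real on the real axis, its zeros are symmetric under $h\mapsto-h$ and
$h\mapsto-\bar h$. In particular, a disc centered on the imaginary axis that
contains exactly one zero must contain an imaginary zero.

\subsection{Imaginary and non-imaginary zeros}

The following elementary fact replaces the Lee-Yang theorem.

\begin{lemma}\label{lem:strip}
Let $\nu$ be a symmetric probability measure on $[-1,1]$, and let
$\psi(z)=\int e^{zx}\nu({\rm d}x)$. In the strip $|{\rm Im}\,z|<\pi$, the
function $\psi$ has either no zeros or exactly two. In the second case they are
simple and equal $\pm\mathrm{i}y$ with $y\geq\pi/2$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ is not concentrated at $0$. By symmetry,
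\[
\psi(u+\mathrm{i}y)=\int\cosh(ux)\cos(yx)\,\nu({\rm d}x)
+\mathrm{i}\int\sinh(ux)\sin(yx)\,\nu({\rm d}x).
\]
The real part is positive for $|y|<\pi/2$. If $u\neq0$ and $0<|y|<\pi$, the
second integrand has the strict sign of $uy$ at every $x\neq0$. Hence all zeros
in the strip are imaginary. Finally,
$\frac{{\rm d}}{{\rm d}y}\psi(\mathrm{i}y)=-\int x\sin(yx)\,\nu({\rm d}x)<0$
for $0<y<\pi$.
\end{proof}

Taking $P=S$, define the range $A$ and the first imaginary zero $\theta$ by
\[
A=k^{4/5}+\max_\tau|X(\tau)|,\qquad
\theta=\inf\{y>0:Z(\mathrm{i}y)=0\},
\]
with $\theta=\infty$ if there is no such zero.

\begin{proposition}\label{prop:zeros}
On $\G$ we have $\theta\geq(\pi/2-o(1))/A$, and for large $k$,
\begin{equation}\label{eq:cumulant}
\Bigl|\,(-1)^{k/2-1}\frac{\kappa_k}{k!}-\frac{2}{k}\,\theta^{-k}\Bigr|
\leq12\Bigl(\frac{A}{3}\Bigr)^k .
\end{equation}
\end{proposition}

\begin{proof}
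Put $\Psi(z)=\Phi(z/A)$. By Lemma~\ref{lem:factor}, on $|z|\leq4$ this function
differs by $o(1)$ from the function $\psi$ of Lemma~\ref{lem:strip}, with $\nu$
the distribution of $X/A$.

Take any sequence of samples in $\G$ with $k\to\infty$. Along a subsequence
$\nu$ converges weakly, so $\Psi$ converges uniformly on $|z|\leq4$ to a function
of the same form. By Hurwitz's theorem, the zeros of $\Psi$ in $|z|\leq3$
eventually lie in small discs around the two possible zeros of the limit, and
each such disc contains exactly one zero. These zeros are imaginary by the
reflection symmetry. Since the sequence was arbitrary, for all large $k$ the
zeros of $\Psi$ in $|z|<3$ are either absent or form the simple pair
$\pm\mathrm{i}A\theta$. The same argument gives $A\theta\geq\pi/2-o(1)$.

If $A\theta<3$, let $g(z)=\Psi(z)/[1+z^2/(A\theta)^2]$. Otherwise let $g=\Psi$.
Then $g(0)=1$, and $g$ has no zeros in $|z|<3$. On $|z|=4$ the denominator has
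modulus at least $7/9$, so $\ln|g|\leq5$ in the whole disc. By Carath\'eodory's
inequality, the coefficient of $z^k$ in $\ln g$ has modulus at most
$10\cdot3^{-k}$.

The coefficient of $h^k$ in $\ln(1+h^2/\theta^2)$ is
$(-1)^{k/2-1}(2/k)\theta^{-k}$. When $A\theta\geq3$ this term is absent from
$\ln\Phi$, but then its modulus is at most $(A/3)^k$. Finally, the coefficient of
$h^k$ in $\Omega$ has modulus at most $2Nh_0^{-k}\leq(A/3)^k$, because
$A\geq k^{4/5}$. Adding these bounds gives \eqref{eq:cumulant}.
\end{proof}

\subsection{A criterion for the singularity}

\begin{proposition}\label{prop:criterion}
Assume \eqref{eq:ht}. Suppose there are constants $t,t'>0$ with $t'<6t/\pi$ such
that
\begin{align}
&\E\bigl[e^{tA};\G\bigr]\leq e^{o(k)}, \tag{U}\label{eq:U}\\
&\Prob\Bigl(\theta\leq(1+o(1))\frac{\pi t'}{2k}\Bigr)\geq e^{-k-o(k)} .
\tag{L}\label{eq:L}
\end{align}
Then
\begin{equation}\label{eq:twosided}
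\Bigl(\frac{2}{\pi t'}\Bigr)^ke^{-o(k)}\leq
(-1)^{k/2-1}\frac{\chi_k}{(k!)^2}\leq\Bigl(\frac{2}{\pi t}\Bigr)^ke^{o(k)} .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:finite} and \eqref{eq:G}, the event $\G^c$ contributes $o(1)$
to $\E\kappa_k$. The inequality $A^k\leq(k/et)^ke^{tA}$ and \eqref{eq:U} give
\[
\E[A^k;\G]\leq k!\,t^{-k}e^{o(k)} .
\]
The lower bound on $\theta$ in Proposition~\ref{prop:zeros}, together with
\eqref{eq:L} and \eqref{eq:G}, gives
\[
k!\Bigl(\frac{2}{\pi t'}\Bigr)^ke^{-o(k)}\leq\E[\theta^{-k};\G]\leq
k!\Bigl(\frac{2}{\pi t}\Bigr)^ke^{o(k)} .
\]
Now average \eqref{eq:cumulant} over $\G$. The error is at most
$k!(3t)^{-k}e^{o(k)}$. It is exponentially smaller than the main term, since
$1/(3t)<2/(\pi t')$. The factors $2/k$ and $1/N$ are $e^{-o(k)}$.
\end{proof}

To verify \eqref{eq:U} we use a counting bound. Let $\zeta$ be a random set of
edges, and call one of its clusters \emph{large} if it has at least $b$ edges.
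Let $W_e\geq0$ be weights such that the pairs $(\mathbf{1}_{e\in\zeta},W_e)$ are
independent and $\E[W_e;e\in\zeta]\leq u\leq1/(8d^2)$. Then, for large $k$,
\begin{equation}\label{eq:animal}
\E\prod_{e\text{ in a large cluster}}W_e\leq
\exp\Bigl[N\sum_{n\geq b}(4d^2u)^n\Bigr]\leq2 .
\end{equation}
To see this, bound the product by the sum of
$\prod_e W_e\mathbf{1}_{e\in\zeta}$ over all families of disjoint connected edge
sets, each with at least $b$ edges. The expectation of each term factorizes. The
number of connected sets of $n$ edges is at most $N(2d)^{2n}$.

\section{The Cost of a Collective Domain at High Temperatures}
\label{sec:gauss}

We now prove Theorem~\ref{thm:main}. By rescaling $J$ and $\beta$ we may take
$c_0=1$. A coupling of size $K$ then has probability roughly
$\exp(-K^\alpha/\beta^\alpha)$. For small $\beta$, the magnitudes of the
couplings are much more costly than their signs. This lets us compare every
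frustrated domain with a ferromagnetic one.

Fix $\eps\in(0,1/20]$ and put $\delta_1=\eps/(4d)$. Choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
\delta\leq\frac{1}{100d^2},\qquad
d\,\delta^\alpha\leq\frac{\eps^2\delta_1^\alpha}{4}.
\end{equation}
In particular $\delta<\delta_1$. We take $\beta$ small in terms of these
constants and the distribution of $J$, and only then let $k\to\infty$.

\subsection{A variational problem}

Consider deterministic couplings $K\geq0$ on a periodic lattice of any side
larger than $2n+2$. Let $m_i^{(n)}(K)$ be the magnetization at $i$ when the sites
at distance $n$ from $i$ are pinned to $+1$. Let $U(K)$ be the set of endpoints
of edges with $K_e>\delta_1$. Write $K\vee\delta$ for the edgewise maximum, and
define
\begin{equation}
I(K)=\sum_eK_e^\alpha,\qquad
Q_n(K)=\sum_{i\in U(K)}m_i^{(n)}(K\vee\delta),\qquad
\rho_n=\inf\frac{I(K)}{Q_n(K)} .
\end{equation}
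The infimum is over all such lattices and all $K$ with $U(K)\neq\emptyset$. We
have
\begin{equation}\label{eq:Usize}
Q_n(K)\leq|U(K)|\leq2I(K)/\delta_1^\alpha ,
\end{equation}
so $\rho_n\geq\delta_1^\alpha/2$. A constant coupling $K_0$ with spontaneous
magnetization $m^*(K_0)>0$, which exists for $d\geq2$, gives
$\rho_n\leq dK_0^\alpha/m^*(K_0)$. The sequence $\rho_n$ is nondecreasing, so
\[
\rho=\lim_{n\to\infty}\rho_n\in(0,\infty).
\]
This is the least cost per unit of magnetization. It depends only on $d$,
$\alpha$, $\eps$ and $\delta$.

\begin{lemma}\label{lem:upper}
For all couplings $K'\geq0$ on a periodic lattice of side larger than $2n+2$,
and every set $P$,
\[
(1-\eps)\sum_im_i(K',P)\leq
\frac{1}{\rho_n}\sum_{e:\,K'_e>\delta}(K'_e)^\alpha+(2n+1)^d|P| .
\]
\end{lemma}

\begin{proof}
Write $m_i=m_i(K',P)$ and $K_e=K'_e\mathbf{1}\{K'_e>\delta\}$. The sites within
distance $n$ of $P$ contribute at most $(2n+1)^d|P|$. Any other site has
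$m_i\leq m_i^{(n)}(K\vee\delta)$, so those in $U(K)$ contribute at most
$I(K)/\rho_n$.

Now let $i\notin U(K)\cup P$. If $i$ is joined to $P$ in $\omega$, then some edge
$e=(i,j)$ is open and $j$ is joined to $P$ without $e$. Given the other edges,
$e$ is open with probability at most $2\delta_1$. Hence
$m_i\leq2\delta_1\sum_{j\sim i}m_j$. These sites contribute at most
$4d\delta_1\sum_jm_j=\eps\sum_jm_j$.
\end{proof}

A near-minimizer of $I/Q_n$ could be a thin or fractal network, and such a
network is expensive to make rigid. The next lemma replaces it by one that fills
a cube. A \emph{cell} is a translate of $\{0,\ldots,\ell\}^d$. Its \emph{cell
edges} are the edges with an endpoint in its interior $\{1,\ldots,\ell-1\}^d$.

\begin{lemma}\label{lem:cell}
For large $\ell$ there are couplings $K^*_e\geq\delta$ on the cell edges with the
following property. Let $a_*$ be the total magnetization of the interior when
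the boundary of the cell is pinned to $+1$, and let
$I_*=\sum_e(K^*_e)^\alpha$. Then
\[
I_*\leq(1+4\eps)\rho\,a_* .
\]
In particular, $a_*/\ell^d$ is bounded below by a positive constant independent
of $\ell$.
\end{lemma}

\begin{proof}
Since $\rho_\ell\leq\rho$, we can choose $K$ with
$I(K)\leq(1+\eps)\rho\,Q_\ell(K)$. On its periodic lattice take a Poisson process
with intensity $\gamma=\eps/|U(K)|$ per site. Let $\tilde K$ be the edgewise
maximum of $\delta$ and of the translates of $K$ by the Poisson points. Extend
$\tilde K$ periodically to $\mathbb{Z}^d$. Its distribution is translation
invariant. Put $\lambda=\gamma Q_\ell(K)$.

For each $i\in U(K)$, with probability $\gamma e^{-\eps}$ there is exactly one
Poisson point in $-U(K)$ and it is at $-i$. These events are disjoint. On the
event belonging to $i$, monotonicity gives
$m_0^{(\ell)}(\tilde K)\geq m_i^{(\ell)}(K\vee\delta)$. Therefore the mean of
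$m_0^{(\ell)}(\tilde K)$ is at least $(1-\eps)\lambda$.

The mean of $\sum_e\tilde K_e^\alpha$ per site is at most
$d\delta^\alpha+\gamma I(K)$. By \eqref{eq:Usize},
\[
\eps\delta_1^\alpha/2\leq\gamma I(K)\leq(1+\eps)\rho\lambda .
\]
With \eqref{eq:delta} this gives $d\delta^\alpha\leq\eps\rho\lambda$. So the mean
cost per site is at most $(1+2\eps)\rho\lambda$.

Restrict $\tilde K$ to the cell edges. The magnetization of an interior site $i$
is at least $m_i^{(\ell)}(\tilde K)$. Thus the mean of $a_*$ is at least
$(\ell-1)^d(1-\eps)\lambda$, while the mean of $I_*$ is at most
$\ell^d(1+2\eps)\rho\lambda$. For large $\ell$ the ratio of these means is less
than $(1+4\eps)\rho$, so some realization has the required property. The last
assertion follows from $I_*\geq\delta^\alpha(\ell-1)^d$.
\end{proof}

\subsection{An upper bound for arbitrary frustrated domains}

We verify \eqref{eq:U} with
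\begin{equation}
t=(1-\eps)^3\rho\,\beta^{-\alpha}.
\end{equation}
Fix $n$ with $\rho_n\geq(1-\eps)\rho$. By \eqref{eq:ginibre},
$A\leq k^{4/5}+\sum_im_i(|K|,S)$. Lemma~\ref{lem:upper} cannot be applied
directly, because it would charge for strong edges anywhere in the sample. We
first disconnect the background.

Call an edge \emph{faint} if $|K_e|\leq\delta^2$. For such an edge put
$v_e=e^{2|K_e|}-1$, $v=e^{2\delta}-1$ and $s_e=v_e/v$. Convexity gives
$s_e\leq\delta$. The ferromagnetic Boltzmann factor of the edge is proportional
to
\[
1+v_e\mathbf{1}\{\sigma_i=\sigma_j\}
=(1-s_e)+s_e\bigl[1+v\,\mathbf{1}\{\sigma_i=\sigma_j\}\bigr].
\]
Thus the ferromagnet with couplings $|K|$, pinned on $S$, is a mixture of
ferromagnets on random edge sets $\zeta$. Each faint edge is either absent or
present with coupling $\delta$. Every other edge is present with coupling
$|K_e|$. Given the spins, the faint edges are present independently, with
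probabilities at most $s_e(1+v)\leq2\delta$. Hence $\zeta$ is stochastically
dominated by the percolation $\bar\zeta$ in which faint edges are present
independently with probability $2\delta$ and all other edges are present.

Given $\zeta$, a cluster that does not meet $S$ has zero magnetization. The
clusters that meet $S$ and are not large contain at most $b|S|$ sites. Apply
Lemma~\ref{lem:upper} to the union of the large clusters, and put
\[
\mathcal{I}(\zeta)=\sum_{e\text{ in a large cluster of }\zeta}
|K_e|^\alpha\,\mathbf{1}\{|K_e|>\delta\}.
\]
This is an increasing function of $\zeta$. Using \eqref{eq:S}, we obtain on $\G$
\[
tA\leq o(k)+(1-\eps)\beta^{-\alpha}\,
\E\bigl[\mathcal{I}(\bar\zeta)\,\big|\,K\bigr].
\]
By Jensen's inequality, $\E[e^{tA};\G]$ is at most $e^{o(k)}$ times the left side
of \eqref{eq:animal}, taken for $\bar\zeta$ and
$W_e=\exp[(1-\eps)|J_e|^\alpha\mathbf{1}\{|K_e|>\delta\}]$. By \eqref{eq:tail},
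$\E e^{(1-\eps)|J|^\alpha}<\infty$. So for small $\beta$,
\[
\E[W_e;e\in\bar\zeta]\leq
2\delta+\E\bigl[e^{(1-\eps)|J|^\alpha};|J|>\delta^2/\beta\bigr]
\leq3\delta\leq\frac{1}{8d^2}.
\]
Now \eqref{eq:animal} gives \eqref{eq:U}.

\subsection{Construction of a rigid domain}

We verify \eqref{eq:L} with
\begin{equation}
t'=(1+\eps)(1+4\eps)\rho\,\beta^{-\alpha}.
\end{equation}
Form a cube $B$ from $q^d$ adjacent cells, with $q$ chosen so that
\[
a:=q^da_*=(1+o(1))\,k/t' .
\]
This is possible because $a_*\leq\ell^d=o(k)$. By Lemma~\ref{lem:cell},
$|B|=O(k)$. Let $\Sigma$ be the union of the cell boundaries. It is connected,
since $d\geq2$, and $|\Sigma|=O(k/\ell)$. Call an edge \emph{external} if it has
an endpoint outside $B$. Let $B'$ be the cube of sites within distance $2b$ of
$B$. Consider the event $\mathcal{E}$ defined by four conditions:
\begin{enumerate}
\item[(1)] In each cell, $K_e\geq K^*_e$ on all cell edges.
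\item[(2)] $K_e\geq b$ on every edge with both endpoints in $\Sigma$.
\item[(3)] $K_e\geq0$ on every external edge with both endpoints in $B'$.
\item[(4)] For every site, the $\PK$-probability of being joined to distance $b$
by open external edges is at most $e^{-b}$.
\end{enumerate}

For small $\beta$, symmetry and \eqref{eq:tail} give
$\Prob(K_e\geq x)\geq\exp[-(1+\eps)\beta^{-\alpha}x^\alpha]$ for all
$x\geq\delta$. By Lemma~\ref{lem:cell}, condition (1) therefore has probability
at least $e^{-t'a}$. Condition (2) has probability at least
$\exp[-O(b^\alpha k/\ell)]=e^{-o(k)}$. Condition (4) depends only on the
magnitudes of the external couplings, and it fails with probability at most
$Ne^{-b}$. Given these magnitudes, condition (3) has probability at least
$2^{-O(bk^{1-1/d})}=e^{-o(k)}$. Conditions (1), (2) and the pair (3), (4) concern
disjoint sets of edges. Hence
\begin{equation}\label{eq:probE}
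\Prob(\mathcal{E})\geq e^{-k-o(k)} .
\end{equation}
Fix a sample in $\mathcal{E}$. We determine its effective partition function
with $P=\Sigma$.

\emph{The set $\Sigma$ is screening.} A path that avoids $\Sigma$ after its first
site either stays in one cell or uses only external edges. In the first case it
cannot reach distance $3\ell$. The second case is controlled by (4).

\emph{The spins on $\Sigma$ are aligned with probability $1-o(1)$.} Condition on
the spins on the boundary of $B'$, and compare with the all-plus boundary
condition. By Lemma~\ref{lem:couple} and (4), the two systems can be coupled to
agree on $B$ except with probability $Ne^{-b}$. By (1)--(3), the system with plus
boundary condition is a ferromagnet. In it, every edge of $\Sigma$ has
$\langle\sigma_i\sigma_j\rangle\geq\tanh b$. A union bound over these $O(k)$
edges proves the claim, since $\Sigma$ is connected. By symmetry the two aligned
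states are equally likely.

\emph{The effective magnetization.} Let $\tau$ be any pinning of $\Sigma$, and
apply Lemma~\ref{lem:couple} to $\tau$ and $-\tau$. By (4), every site
$i\notin B'$ has $|\langle\sigma_i\rangle^\tau|\leq e^{-b}$. So the sites outside
$B$ contribute $o(k)$ to $X(\tau)$, and $X(\tau)=O(k)$. For $\tau\equiv\pm1$ we
have $X(\tau)=\pm a'+o(k)$, where $a'$ is the total magnetization of the cell
interiors with $\Sigma$ pinned to $+1$. By (1) and monotonicity,
$a\leq a'\leq|B|$.

These three facts and Lemma~\ref{lem:factor} give
\[
\Phi(z/a')=\cosh z+o(1)\qquad\text{uniformly for }|z|\leq2 .
\]
By Rouch\'e's theorem, this function has exactly one zero in a disc of radius
$o(1)$ around $\mathrm{i}\pi/2$. The zero is imaginary by the reflection
symmetry. Thus $\theta\leq(1+o(1))\pi/(2a)$ on $\mathcal{E}$. With
\eqref{eq:probE}, this proves \eqref{eq:L}.

\subsection{Completion of the proof of Theorem~\ref{thm:main}}

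For $\eps\leq1/20$ we have
\[
\frac{t'}{t}=\frac{(1+\eps)(1+4\eps)}{(1-\eps)^3}<\frac32<\frac{6}{\pi}.
\]
Proposition~\ref{prop:criterion} therefore applies for all sufficiently small
$\beta$. It gives \eqref{eq:main}, and Lemma~\ref{lem:finite} gives smoothness.

Let $c_-(\beta)$ and $c_+(\beta)$ be the lower and upper limits of
$(|\chi_k|/(k!)^2)^{1/k}$ over even $k$. For every admissible $\eps$,
\eqref{eq:twosided} shows that
\[
\frac{2}{\pi\rho(1+\eps)(1+4\eps)}\leq
\liminf_{\beta\to0}\frac{c_-(\beta)}{\beta^\alpha}\leq
\limsup_{\beta\to0}\frac{c_+(\beta)}{\beta^\alpha}\leq
\frac{2}{\pi\rho(1-\eps)^3}.
\]
The two middle quantities do not depend on $\eps$, and they are positive and
finite. The ratio of the outer quantities tends to $1$ as $\eps\to0$. Hence the
middle quantities have a common value $\Gamma=\lim_{\eps\to0}2/(\pi\rho)$, which
depends only on $d$ and $\alpha$. \qed

\section{The Diluted $\pm J$ Model}
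\label{sec:dilute}

For Theorem~\ref{thm:dilute} the gap in Proposition~\ref{prop:criterion} is wide
enough that an explicit domain suffices.

Let $\zeta$ be the set of nonzero bonds. Only the clusters of $\zeta$ that meet
$S$ contribute to $X$, and a cluster with $n$ edges has at most $n+1$ sites. On
$\G$, therefore, $A$ is at most $o(k)$ plus $(1+1/b)$ times the number of edges
in large clusters. Put
\[
t=\ln\frac{1}{16d^2p}.
\]
For large $k$ the constant weight $W_e=e^{t(1+1/b)}$ is at most $2e^t$. So
\eqref{eq:animal} applies with $u=1/(8d^2)$, and \eqref{eq:U} follows.

For \eqref{eq:L}, take an $L\times L$ square grid, subdivide each of its edges
once, and embed the resulting graph in a coordinate plane. It has $n=3L^2-2L$
sites and at most $4n/3$ edges. Require that its edges have $J_e=1$, and that all
other edges touching its sites have $J_e=0$. This has probability at least
$e^{-c_pn}$, where
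\[
c_p=\tfrac43\ln(2/p)-2d\ln(1-p).
\]
On this event the graph is an isolated ferromagnet, whose partition function is a
factor of $Z$.

By the Peierls argument there is $\beta_1$, independent of $L$, such that
$\langle\sigma_i\sigma_j\rangle\geq0.99$ for all pairs of its sites when
$\beta\geq\beta_1$. Its magnetization $M_0$ then satisfies
$\langle1-|M_0|/n\rangle\leq\langle1-M_0^2/n^2\rangle\leq0.01$. At
$y=0.55\pi/n$ we obtain
\[
\langle\cos(yM_0)\rangle\leq\cos(0.55\pi)+0.55\pi\times0.01<0 .
\]
Since this function of $y$ equals $1$ at $y=0$, we have $\theta<0.55\pi/n$.
Choosing $L$ so that $n=(1+o(1))k/c_p$ proves \eqref{eq:L} with $t'=1.1\,c_p$. As
$p\to0$ the ratio $t'/t$ tends to $22/15<6/\pi$.
Proposition~\ref{prop:criterion} and Lemma~\ref{lem:finite} now give
Theorem~\ref{thm:dilute}. \qed

\section{Conclusion and Outlook}
\label{sec:conclude}

We have shown that collective domains produce a singularity in the exact free
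energy of the Gaussian EA model, in all dimensions $d\geq2$ and at all
sufficiently high temperatures. The frustration among the domains moves zeros
off the imaginary axis, but these zeros make an exponentially small relative
contribution to the high derivatives. The growth of $\chi_k$ is reproduced by
rigid domains of order $k$ spins.

Several questions remain. The undiluted $\pm J$ model studied in \cite{ZW,MNH} is
expected to be singular below the critical temperature of the pure ferromagnet.
Our proof does not cover it. Condition \eqref{eq:ht} fails at those
temperatures, and the cost of a domain comes entirely from the signs of its
couplings. The comparison between magnitudes and signs is also what restricts
Theorem~\ref{thm:main} to small $\beta$, although the singularity is expected in
the whole paramagnetic phase.

A homogeneous domain gives the bound
$\Gamma\geq(2/\pi)\sup_{K_0>0}m^*(K_0)/(dK_0^\alpha)$. We do not know whether
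equality holds. It would also be interesting to find out whether the adaptive
region graphs proposed in \cite{ZW} can reproduce the growth \eqref{eq:main}.

\appendix

\section{Proofs of Lemmas~\ref{lem:couple} and \ref{lem:finite}}
\label{app:perc}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Start with $\mathcal{C}=F$. As long as there is an unexamined edge $e$ from
$\mathcal{C}$ to an unpinned site outside $\mathcal{C}$, examine the first such
edge. Use one fresh uniform random variable to sample three bond variables. The
first, $\eta_e$, equals $1$ with probability $p_e$. The other two, $\omega_e$ and
$\omega'_e$, are sampled from the two Edwards-Sokal measures, each conditioned on
its own earlier values. These conditional probabilities are at most $p_e$, so we
can arrange $\omega_e,\omega'_e\leq\eta_e$. If $\eta_e=1$, add the new endpoint
to $\mathcal{C}$.

When the process stops, every edge from $\mathcal{C}$ to an unpinned site outside
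$\mathcal{C}$ is closed in both systems. All other examined edges have both
endpoints in $\mathcal{C}$. In both systems, the unpinned spins outside
$\mathcal{C}$ are therefore distributed according to the Gibbs measure with
$\mathcal{C}$ deleted and with the common pinning on $P\setminus F$. Sample these
spins identically. Sample all remaining variables from their conditional
distributions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
For real $h$ and any order $k\geq1$, translation invariance gives
\[
f_R^{(k)}(h)=\sum_{x_2,\ldots,x_k}\E\,u(0,x_2,\ldots,x_k),
\]
where $u$ is the joint cumulant of the spins at the listed sites. It is a linear
combination of products of at most $k$ moments, and the absolute values of the
coefficients sum to at most $k^k$. Hence $|u|\leq k^k$, which gives the bound on
$\kappa_k$. Also, if every moment changes by at most $\eta$, then $u$ changes by
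at most $k^{k+1}\eta$.

A $k$-tuple of diameter $r\geq1$ splits into two groups at distance at least
$r/k$. If the two groups were independent, $u$ would vanish. Pin the first group
and apply Lemma~\ref{lem:couple}. Each moment then differs from its factorized
value by at most twice the $\PK$-probability that the groups are joined.
Therefore
\begin{equation}\label{eq:decay}
\E|u|\leq2k^{k+2}e^{-r/k}.
\end{equation}
There are at most $(2r+1)^{dk}$ tuples of diameter $r$ that start at the origin.
So each derivative of $f_R$ is bounded uniformly in $R$ and $h$. By the
Arzel\`a-Ascoli theorem, $f$ is infinitely differentiable and the derivatives of
$f_R$ converge to those of $f$.

Now let $R\in[k^3,2k^3]$, and compare with a lattice of side $R'\geq R$. By
\eqref{eq:decay}, the tuples of diameter larger than $R/8$ contribute $o(1)$ on
either lattice, uniformly in $R'$. For the other tuples, use the same couplings
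on both lattices in the cube of radius $\lfloor R/3\rfloor$ around the origin,
and condition on the spins on its boundary. By Lemma~\ref{lem:couple},
corresponding moments differ by at most twice the $\PK$-probability that the
tuple is joined to this boundary. The mean of this bound is at most $2ke^{-R/8}$.
The total error from these tuples is at most $2R^{dk}k^{k+2}e^{-R/8}=o(1)$.
Letting $R'\to\infty$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:factor}}
\label{app:zero}

The passage from mixing to the absence of zeros is in the spirit of Dobrushin and
Shlosman \cite{DS}. For a pinning $\tau$ of any set $P'\supseteq P$, put
\[
Y_\tau(h)=\Bigl\langle\exp\Bigl(h\sum_{i\notin P'}\sigma_i\Bigr)
\Bigr\rangle^\tau .
\]
Take $k$ so large that $\vartheta\leq1/(40w)$. We claim that, for $|h|\leq h_0$,
every $Y_\tau$ is nonzero and
\begin{equation}\label{eq:ratio}
|Y_\tau/Y_{\tau'}-1|\leq\frac{1}{10w}
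\end{equation}
whenever $\tau$ and $\tau'$ differ at a single site. We use induction on the
number of unpinned sites. If there are none, then $Y_\tau=1$.

For the induction step, first pin one additional site $y$. Then
\begin{equation}\label{eq:onesite}
\frac{Y_\tau}{Y_{\tau,+}}=\mu^\tau(\sigma_y=1)\,e^h
+\mu^\tau(\sigma_y=-1)\,e^{-h}\,\frac{Y_{\tau,-}}{Y_{\tau,+}} .
\end{equation}
By the induction hypothesis, the right side is within $1/2$ of $1$. So
$Y_\tau\neq0$.

Next let $\tau$ and $\tau'$ differ only at $x$. Let $V$ be the set of unpinned
sites within distance $3\ell$ of $x$, so that $|V|\leq w$. If $V$ is empty, then
$Y_\tau=Y_{\tau'}$. Otherwise
\[
Y_\tau=\sum_\xi\mu^\tau(\sigma_V=\xi)\,
\exp\Bigl(h\sum_{i\in V}\xi_i\Bigr)\,Y_{\tau,\xi},
\]
and the same formula holds for $\tau'$. By the Markov property,
$Y_{\tau,\xi}=Y_{\tau',\xi}$, and this quantity depends on $\xi$ only through the
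sites at distance exactly $3\ell$ from $x$.

Fix a configuration $\xi_0$, and put $Y_0=Y_{\tau,\xi_0}$ and
$y_\xi=Y_{\tau,\xi}/Y_0$. Changing one spin at a time, the induction hypothesis
gives $|y_\xi-1|\leq e^{1/10}-1<0.11$. Each exponential factor is within
$1/(100w)$ of $1$. Consequently $Y_\tau/Y_0$ is within $1/(90w)$ of the
$\mu^\tau$-average of $y_\xi$, and likewise for $\tau'$. Since $P'$ is screening,
Lemma~\ref{lem:couple} shows that these two averages differ by at most
$\vartheta$. Thus
\[
\Bigl|\frac{Y_\tau-Y_{\tau'}}{Y_0}\Bigr|\leq\frac{1}{45w}+\vartheta
\leq\frac{1}{20w},\qquad
\Bigl|\frac{Y_{\tau'}}{Y_0}\Bigr|\geq\frac12 .
\]
This proves \eqref{eq:ratio} and completes the induction.

Now take $P'=P$, and let $\ln Y_\tau$ be the analytic branch that vanishes at
$h=0$. Iterating \eqref{eq:onesite} gives $|\ln Y_\tau|\leq N$. Fix a reference
pinning $\tau_0$, and put $g_\tau=\ln Y_\tau-\ln Y_{\tau_0}$. Iterating
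\eqref{eq:ratio} gives $|g_\tau|\leq|P|\leq k$. Define
\[
\Omega(h)=\ln Y_{\tau_0}(h)-hY_{\tau_0}'(0),\qquad
r_\tau(h)=g_\tau(h)-hg_\tau'(0).
\]
Then $|\Omega|\leq2N$. Since $X(\tau)=\sum_{i\in P}\tau_i+Y_\tau'(0)$, we have
\[
\langle e^{hM}\rangle^\tau=\exp\bigl[\Omega(h)+hX(\tau)+r_\tau(h)\bigr].
\]
Averaging over $\tau$ gives \eqref{eq:factor}. By Cauchy's estimates,
$|r_\tau(h)|\leq2k|h|^2/h_0^2$ for $|h|\leq h_0/2$. For $|h|\leq k^{-3/4}$ this
is $O(k^{1-3/2+1/5})=O(k^{-3/10})$. \qed

\end{document}
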